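\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defs}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\elin}{\eta^{\mathrm{lin}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact Sparse Representation Recovery at the Statistical Noise Level:\\ Signal Demixing and Group BLASSO with Random Fourier Kernels}
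\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The general theory of Exact Sparse Representation Recovery (ESRR) requires noise that is small in the Hilbert norm of the data. We prove ESRR under white Gaussian noise of level $\sigma$ far beyond this regime. The unknown consists of $n$ separated atoms with $d$ channels on a torus of fixed dimension, and we observe $N$ random Fourier measurements with cut-off $f$. The separation is of order $1/f$ for Fej\'er-type sampling or weights, and of order $\log(2n)/f$ for unweighted uniform sampling. Our main result reduces ESRR, up to a margin, to the non-degeneracy of an explicit function that is affine in the noise. For Group BLASSO it gives ESRR from $N\gtrsim n\log f$ measurements once all amplitudes are $\gtrsim\sigma\sqrt{(d+\log f)/N}$, whatever their directions and dynamic range. No estimator can improve the order of this amplitude bound. If both conditions hold with diverging ratio and $d+\log n=o(\log f)$, we also find the sharp threshold for the regularization parameter. For demixing, let any fixed fraction below one of real measurements be corrupted at random by outliers of size $\gtrsim\sigma\sqrt{\log(Nf)}$, and let atoms and outliers have random signs. If $N\gtrsim n\log^2(Nf)$ and the amplitudes are $\gtrsim\sigma\log(Nf)/\sqrt N$, then the suitably tuned convex problem returns exactly $n$ atoms and exactly the true set of outliers. All statements hold with high probability.
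\end{abstract}

\section{Introduction}

Let $K$ be a linear operator from a Banach space $X$ to a Hilbert space $Y$, let $R$ be a convex regularizer, and let $u_0$ be a combination of $n$ extreme points of the unit ball of $R$. In \cite{CDG1}, Carioni and Del Grande study the problem
\begin{equation}\tag{$\mathcal P_\lambda(y_0+w)$}
\inf_{u\in X}\ \frac12\|Ku-y_0-w\|_Y^2+\lambda R(u),\qquad y_0=Ku_0 .
\end{equation}
They speak of \emph{Exact Sparse Representation Recovery} (ESRR) when its minimizer is unique and is again made of exactly $n$ extreme points, close to the original ones. Extending the work of Duval and Peyr\'e \cite{DP}, they deduce ESRR from a non-degeneracy condition on a dual certificate. In \cite{CDG2} they apply this theory to two models related to \cite{FG}: the demixing of kernels and spikes, and Group BLASSO (see also \cite{GP}). The conclusion concerns the range
\begin{equation}\label{eq:low}
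\lambda\le\lambda_0,\qquad \|w\|_Y\le\alpha\lambda ,
\end{equation}
where $\alpha$ and $\lambda_0$ are small and depend on the whole problem.

Suppose that the data are $N$ measurements with independent errors of size $\sigma$, and normalize $Y$ so that the image of an atom has norm about one. Then $\|w\|_Y\approx\sigma$ for every $N$. Thus \eqref{eq:low} asks that each atom be visible in a single measurement, although atoms of size about $\sigma/\sqrt N$ can be detected. In this paper we ask whether ESRR survives up to that statistical limit. For random Fourier kernels the answer is positive, up to constants for Group BLASSO and up to the square root of a logarithm for demixing.

The closest result is due to Li and Tang \cite{LT}. They obtain the exact number of atoms at the statistical noise level for one channel in dimension one. They need \emph{all} Fourier coefficients up to the cut-off $f$, and their conditions deteriorate with the ratio between the largest and the smallest amplitude. For random measurements, noiseless recovery of atoms with random signs goes back to \cite{TBSR}. Poon, Keriven and Peyr\'e \cite{PKP1} prove ESRR for a large class of kernels. Up to logarithms they use $n$ measurements for random signs and $n^{3/2}$ for arbitrary signs, and they work in the range \eqref{eq:low} with $\lambda_0=O(1/n)$. In \cite{PKP2} they reach a nearly linear number of measurements for arbitrary signs, but the number of recovered atoms is then not controlled. For demixing, Fernandez-Granda, Tang, Wang and Zheng \cite{FTWZ} recover order $N/\log^2N$ atoms and as many outliers, with random phases, from $N$ consecutive complex samples without dense noise.

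Our main result, Theorem~\ref{thm:main}, replaces the minimal-norm certificate by a \emph{noisy precertificate}, an explicit function that is affine in the noise. Under summability assumptions on the mean kernel, and with $N\gtrsim n\log f$ measurements, this function decides ESRR up to a margin. This holds for all $\lambda$ between the statistical noise level and a fixed fraction of the smallest amplitude. For separated atoms we deduce three results.
\begin{itemize}
\item In demixing, ESRR holds with dense noise and any fixed fraction $\delta<1$ of random outliers that exceed this noise. For atoms with random signs and amplitudes $\gtrsim\sigma\log(Nf)/\sqrt N$, it suffices that $N\gtrsim n\log^2(Nf)$ (Theorem~\ref{thm:demix}).
\item For Group BLASSO with $d$ channels, ESRR holds if $N\gtrsim n\log f$ and the amplitudes are $\gtrsim\sigma\sqrt{(d+\log f)/N}$. This amplitude bound has the optimal order, and directions and dynamic range are arbitrary (Theorem~\ref{thm:group}).
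\item If these two conditions hold with diverging ratio and $d+\log n=o(\log f)$, ESRR has a sharp threshold in $\lambda$, which we compute (Theorem~\ref{thm:sharp}).
\end{itemize}
The constants, including the one in the separation, depend on the dimension of the torus and are not optimized.

At this noise level every atom may move by a fixed fraction of the resolution length $1/f$, in a way that depends on the sampled frequencies. The total displacement is then of order $\sqrt n$ resolution lengths, so perturbing the case $\lambda=0$ in a Hilbert norm loses powers of $n$. Instead, we expand the solution of the \emph{nonlinear} optimality conditions into sums indexed by trees, and bound them atom by atom up to order $\log f$. The counting behind this bound comes from the moment method of Cand\`es, Romberg and Tao \cite{CRT}, who treated a linear Neumann series on a grid. Constructing a candidate and its certificate together is the primal-dual witness strategy of \cite{W,LT}.

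\section{Convex regularized problems with random Fourier kernels}

Let $\TT^D=(\RR/2\pi\mathbb Z)^D$, let $f\ge2$ be an integer, and set $\Omega=\mathbb Z^D\cap[-f,f]^D$. We regard $\CC^d$ as a real Euclidean space. Let $V$ be $\RR^d$ or $\CC^d$, and let $\Pi$ be the orthogonal projection onto $V$. The unknown is
\[
\mu_0=\sum_{j=1}^n c_ja_j\delta_{x_j}\in M(\TT^D;V),\qquad c_j>0,\quad a_j\in V,\quad |a_j|=1,
\]
with support $X_0=\{x_1,\dots,x_n\}$. It is a combination of $n$ extreme points of the unit ball of $\|\cdot\|_{TV}$. It is deterministic, except when we say that the \emph{signs are random}. This means that $a_j=s_ja_j^0$, where the $a_j^0$ are deterministic and the $s_j$ are independent uniform signs, independent of everything else.

We write $\FF\mu(\omega)=\int e^{-\ii\omega\cdot x}d\mu(x)$, $\nu=\omega/f$ and $\DD=f^{-1}\nabla$. A \emph{polynomial} is a $V$-valued trigonometric polynomial with frequencies in $\Omega$. Bernstein's inequality states that polynomials satisfy $\|\DD^\gamma\eta\|_\infty\le\|\eta\|_\infty$ for every multi-index $\gamma$. Hence there is a grid $\mathcal G\subset\TT^D$ of at most $C_Df^D$ points such that $\|\eta\|_\infty\le2\max_{\mathcal G}|\eta|$ for all polynomials.

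\subsection{Measurements and noise}

A \emph{sampling scheme} is a probability $\Lambda$ on $\Omega$ together with a weight $v:\Omega\to(0,\infty)$. A \emph{sample} consists of three independent variables: a frequency $\omega\sim\Lambda$, a uniform phase $\vartheta\in[0,2\pi)$, and $\chi\in\{0,1\}$ with $\mathbb P(\chi=1)=\delta<1$. The variable $\chi$ marks corrupted measurements, and we put $h=(1-\chi)/(1-\delta)$. The kernel of the sample is the real-linear map
\[
\varphi(x)=He^{-\ii(\omega\cdot x+\vartheta)}:\CC^d\to F .
\]
Here either $H=\mathrm{Id}$ and $F=\CC^d$ (\emph{complex measurements}), or $H=\sqrt2\operatorname{Re}$ and $F=\RR^d$ (\emph{real measurements}). In both cases
\begin{equation}\label{eq:iso}
\E\big[h\,\varphi(x)^*\varphi(x')\,\big|\,\omega\big]=e^{\ii\omega\cdot(x-x')}.
\end{equation}
We draw $N$ independent samples. Independently of them and of each other, we draw standard Gaussian vectors $\xi_i\in F$ and uniform signs $\varsigma_i$. The average over $i=1,\dots,N$ is denoted by $\E_N$.

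Let $Y=F^N$ with $\|p\|_Y^2=\E_N[vh|p|^2]$, where the coordinates with $h_i=0$ are discarded. The measurement operator and its pre-adjoint are
\[
(K\mu)_i=\int\varphi_i(x)\,d\mu(x),\qquad K_*p(x)=\Pi\,\E_N[vh\,\varphi(x)^*p].
\]
Both applications reduce to the problem
\begin{equation}\label{eq:P}\tag{$\mathcal P_\lambda$}
\min_{\mu\in M(\TT^D;V)}\ \frac12\|K\mu-K\mu_0-\sigma\xi-w\|_Y^2+\lambda\big(\|\mu\|_{TV}-\langle\varrho,\mu\rangle\big),
\end{equation}
where $\sigma\ge0$ and $w\in Y$ is an arbitrary additional perturbation. The term $\varrho$ describes the effect of outliers. For real measurements and $V=\RR$ it is $\varrho(x)=\beta\,\E_N[v\chi\varsigma\sqrt2\cos(\omega\cdot x+\vartheta)]$ with $\beta\ge0$. In all other cases we take $\beta=0$ and $\varrho=0$. By weak* compactness, a minimizer exists whenever $\|\varrho\|_\infty<1$.

\subsection{Three sampling schemes}\label{sec:schemes}

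For even $f$ and $q=f/2+1$, let $k_f(\omega)$, $\omega\in\Omega$, be the Fourier coefficients of the squared Fej\'er kernel $\prod_{m=1}^D\big(\sin(qx^{(m)}/2)/(q\sin(x^{(m)}/2))\big)^4$. They are positive and sum to one. Our applications use the following schemes.
\begin{enumerate}
\item[(S1)] $\Lambda=k_f$ and $v=1$, as in \cite{PKP1}.
\item[(S2)] $\Lambda$ is uniform and $v=k_f/\Lambda$. This is the weight of \cite{LT}.
\item[(S3)] $\Lambda$ is uniform and $v=1$.
\end{enumerate}
We call $X_0$ \emph{separated} if $|x_j-x_l|_\infty\ge\Delta/f$ for $j\ne l$, where $\Delta=\Delta_0$ for (S1) and (S2), and $\Delta=\Delta_0\log(2n)$ for (S3). The constant $\Delta_0=\Delta_0(D)$ is fixed in Proposition~\ref{prop:schemes}.

\section{Noisy Non-Degenerate Source Condition}

\subsection{Duality and optimality conditions}

Set $Z=(\sigma/\lambda)K_*\xi+\varrho$. By convexity, $\mu$ solves \eqref{eq:P} if and only if its \emph{dual certificate}
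\begin{equation}\label{eq:cert}
\eta=Z+\lambda^{-1}K_*\big(w-K(\mu-\mu_0)\big)
\end{equation}
satisfies $\|\eta\|_\infty\le1$ and $\langle\eta,\mu\rangle=\|\mu\|_{TV}$. In that case $\mu=\eta|\mu|$, so $\mu$ is concentrated on $\{|\eta|=1\}$. All minimizers have the same image $K\mu$, and hence the same certificate.

To linearize these conditions we use coordinates $\theta=(b_j,t_j)_{j\le n}\in(V\times\RR^D)^n$, with Euclidean norm $|\theta|$. Define
\begin{gather*}
\Gamma\theta(\omega)=\sum_je^{-\ii\omega\cdot x_j}\big(b_j-\ii(\nu\cdot t_j)a_j\big),\qquad
S\theta(x)=\Pi\,\E\big[ve^{\ii\omega\cdot x}\,\Gamma\theta(\omega)\big],\\
J\eta=\big(\eta(x_j),\langle a_j,\DD\eta(x_j)\rangle\big)_{j\le n},\qquad \mathbf e=(a_j,0)_{j\le n},\qquad G=JS .
\end{gather*}
The operator $G$ is symmetric, because $\langle G\theta,\theta'\rangle=\E[v\langle\Gamma\theta,\Gamma\theta'\rangle]$. For a constant $M\ge2$ we make two assumptions, which involve neither $N$ nor the noise.
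\begin{enumerate}
\item[(A1)] For all integers $b\ge1$, multi-indices $\gamma$ and $x\in\TT^D$,
$\ \sum_j\big|\E[v^b\nu^\gamma e^{\ii\omega\cdot(x-x_j)}]\big|\le M^{b+|\gamma|}$.
\item[(A2)] $G$ is invertible, and the blocks of its inverse satisfy $\max_j\sum_l\|(G^{-1})_{jl}\|\le M$.
\end{enumerate}
Letting $b\to\infty$ in (A1) gives $v\le M$ almost surely. By Schur's test, (A2) gives $G\ge M^{-1}\mathrm{Id}$. In particular $\Gamma$ is injective, so $n\le2(2f+1)^D$. Replacing $a_j$ by $s_ja_j$ conjugates $G$ by the map $(b_j,t_j)\mapsto(b_j,s_jt_j)$. Therefore neither assumption depends on the signs.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $M$ and $D$. We fix a failure probability $\rho\in(0,1)$ and set $L=\log(f/\rho)$.

\begin{defs}[Noisy precertificate]
The noisy precertificate of \eqref{eq:P} is the polynomial
\[
\elin=Z+SG^{-1}(\mathbf e-JZ).
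\]
\end{defs}

\noindent
It satisfies $J\elin=\mathbf e$. For $Z=0$ it is the vanishing-derivatives precertificate $\eta_V=SG^{-1}\mathbf e$ of \cite{DP,GP}, computed for the mean kernel. By (A1), (A2) and Bernstein's inequality,
\begin{equation}\label{eq:linV}
\|\elin-\eta_V-Z\|_\infty\le C\max_j|(JZ)_j|\le C\|Z\|_\infty .
\end{equation}
Suppose that $\delta\le1-1/M$, so that $h\le M$. Given the samples, $K_*\xi(x)$ is Gaussian with covariance at most $(C/N)\mathrm{Id}$, and $\varrho(x)$ is a sum of independent signs with coefficients at most $C\beta/N$. Gaussian concentration, Hoeffding's inequality and a union bound over $\mathcal G$ give, with probability at least $1-\rho$,
\begin{equation}\label{eq:noise}
\|K_*\xi\|_\infty\le C\sqrt{(d+L)/N},\qquad\|\varrho\|_\infty\le C\beta\sqrt{L/N}.
\end{equation}

\subsection{Non-degeneracy}

\begin{defs}
A polynomial $\eta$ is \emph{$M$-non-degenerate} if $J\eta=\mathbf e$ and
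\[
|\eta(x)|\le1-M^{-1}\min\{1,f^2\operatorname{dist}(x,X_0)^2\}\qquad\text{for all }x\in\TT^D.
\]
The \emph{Noisy Non-Degenerate Source Condition} holds if $\elin$ is $M$-non-degenerate.
\end{defs}

\begin{lemma}\label{lem:shape}
Let $\eta^\circ$ be $M$-non-degenerate. There are $r_1,\delta_1,M'>0$, depending only on $M$ and $D$, such that the balls $B_j=\{f|x-x_j|\le r_1\}$ are disjoint, and every polynomial $\eta$ with $\|\eta-\eta^\circ\|_\infty\le\delta_1$ satisfies
\[
\DD^2|\eta|^2\le-M^{-1}\mathrm{Id}\ \text{ on each }B_j,\qquad|\eta|\le1-\delta_1\ \text{ outside }\textstyle\bigcup_jB_j .
\]
If moreover $J\eta=\mathbf e$, then $\eta$ is $M'$-non-degenerate.
\end{lemma}

\begin{proof}
Near $x_j$ we have $|\eta^\circ|^2\le1-f^2|x-x_j|^2/M$, with equality at $x_j$. Thus $\DD^2|\eta^\circ|^2(x_j)\le-2M^{-1}\mathrm{Id}$. By Bernstein's inequality, $\DD^2|\eta^\circ|^2\le-\frac32M^{-1}\mathrm{Id}$ on $\{f|x-x_j|\le2r_1\}$ for a suitable $r_1\le1$. This ball then contains no other maximum point $x_l$, so the $B_j$ are disjoint. Outside them, $|\eta^\circ|\le1-r_1^2/M$. A second use of Bernstein's inequality transfers both bounds to $\eta$. If $J\eta=\mathbf e$, then $x_j$ is a critical point of $|\eta|^2$ with value one, and Taylor's formula gives the last claim.
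\end{proof}

The next verification follows the interpolation argument of \cite{CFG}.

\begin{proposition}\label{prop:schemes}
There are $\Delta_0$ and $M$, depending only on $D$, such that the following holds for \textup{(S1)--(S3)}, every separated $X_0$ and all directions $a_j$. Assumptions \textup{(A1)} and \textup{(A2)} hold, $\eta_V$ is $M$-non-degenerate, and so is $\elin$ whenever $\|Z\|_\infty\le1/M$.
\end{proposition}

\begin{proof}
Here constants depend only on $D$. The schemes are products over the coordinates, so consider first $D=1$. The sequence $k_f$ is a fourfold convolution of uniform distributions on $q$ points. Its differences of order $m\le2$ are therefore bounded by $Cf^{-1-m}$. Extend $\Lambda v^b\nu^\gamma$ by zero. For (S1) and (S2), the discrete Leibniz rule bounds the $\ell^1$ norm of its second differences by $C^{b+\gamma}f^{-2}$. For (S3), its first differences have $\ell^1$ norm at most $C/f$. Summation by parts gives, in any dimension,
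\begin{equation}\label{eq:decay}
\big|\E[v^b\nu^\gamma e^{\ii\omega\cdot x}]\big|\le C^{b+|\gamma|}\prod_{m=1}^D\big(1+f|x^{(m)}|\big)^{-r},\qquad x\in[-\pi,\pi]^D,
\end{equation}
with $r=2$ for (S1) and (S2), and $r=1$ for (S3).

Fix $x$. Cover $x+[-\pi,\pi)^D$ by half-open cubes of side $\Delta/f$ centered at the points of $x+(\Delta/f)\mathbb Z^D$. Each cube contains at most one $x_j$. In each coordinate the occupied cubes have at most $n$ different indices. Hence the sum of the products in \eqref{eq:decay}, evaluated at $x-x_j$ over the atoms outside the central cube, is at most
\[
\Big(1+C\Delta^{-r}\sum_{m=1}^nm^{-r}\Big)^D-1\le C/\Delta_0 .
\]
This proves (A1). It also shows that the off-diagonal blocks of $G$ have row sums $O(1/\Delta_0)$. The diagonal blocks are $\operatorname{diag}(\mathrm{Id},m_2\mathrm{Id})$, where $m_2=\E[v\nu_1^2]\in[c,1]$. For large $\Delta_0$, a Neumann series gives (A2) and $\max_j|(G^{-1}\mathbf e-\mathbf e)_j|\le C/\Delta_0$.

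Let $\kappa(x)=\E[ve^{\ii\omega\cdot x}]$ and $|\gamma|\le2$. It follows that $\DD^\gamma\eta_V(x)=a_j\DD^\gamma\kappa(x-x_j)+O(1/\Delta_0)$ if the central cube contains $x_j$, and $\DD^\gamma\eta_V(x)=O(1/\Delta_0)$ if it contains no atom. The function $\kappa$ is a product of normalized Dirichlet kernels of order comparable to $f$. So $|\kappa(x)|\le1-c\min\{1,f^2|x|^2\}$, and $\DD^2\kappa^2\le-c\,\mathrm{Id}$ for $f|x|\le c$. Since $J\eta_V=\mathbf e$, this makes $\eta_V$ non-degenerate for large $\Delta_0$. The last claim follows from \eqref{eq:linV} and Lemma~\ref{lem:shape} after increasing $M$.
\end{proof}

\section{Exact sparse representation recovery at the statistical noise level}

We can now state the main result. The Gaussian noise enters only through $\sigma/\sqrt N$, and the upper bound on $\lambda$ does not involve $n$.

\begin{theorem}[ESRR]\label{thm:main}
There are constants $C_1,C_2,c,r>0$ with $C_2c\le r\le1/2$, depending only on $M$ and $D$, with the following property. Assume \textup{(A1)}, \textup{(A2)}, $\delta\le1-1/M$ and $N\ge C_1nL$. With probability at least $1-\rho$, the two statements below hold simultaneously for all $\lambda>0$ and $w\in Y$ such that
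\begin{equation}\label{eq:range}
(\sigma/\lambda+\beta)\sqrt{d+L}\le M\sqrt N,\qquad\lambda\le c\min_jc_j,\qquad\|w\|_Y\le c\lambda .
\end{equation}
\begin{enumerate}
\item[a)] If $\elin$ is $M$-non-degenerate, then \eqref{eq:P} has at most one minimizer. Any minimizer has exactly $n$ atoms and satisfies
\begin{equation}\label{eq:ESRR}
\tilde\mu=\sum_{j=1}^nu_j\delta_{\tilde x_j},\qquad|u_j-c_ja_j|+c_jf|\tilde x_j-x_j|\le C_2\lambda\quad\text{for all }j .
\end{equation}
If the signs are random, then also $\max_{\omega\in\Omega}|\FF(\tilde\mu-\mu_0)(\omega)|\le C_2\lambda\sqrt{nL}$.
\item[b)] If $\|\elin\|_\infty\ge1+1/M$, then no minimizer has the form $\sum_{j=1}^nu_j\delta_{\tilde x_j}$ with $|u_j-c_ja_j|+c_jf|\tilde x_j-x_j|\le rc_j$ for all $j$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. We use a small parameter $\varepsilon\in(0,1]$, which will become the constant $c$ of the theorem. The constants $C$ do not depend on $\varepsilon$. We call $\lambda$ \emph{admissible} if it satisfies the first inequality in \eqref{eq:range} and $\lambda\le\varepsilon\min_jc_j$. Finally, $\ell=\lceil C_0L\rceil$ with $C_0=C_0(M,D)$ large.

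\subsection{A deformation of the optimality conditions}

Set $\tau_j=\lambda/(\varepsilon c_j)\in(0,1]$. For a real parameter $z$ and $\theta=(b_j,t_j)_j$, put
\[
m_j=a_j+z\tau_jb_j,\qquad x_j'=x_j+z\tau_jt_j/f .
\]
At $z=\varepsilon$ these quantities describe the candidate $\mu_\theta=\sum_jc_jm_j\delta_{x'_j}$, whose amplitudes are $c_ja_j+\lambda b_j$. We have the expansion
\[
\frac{m_je^{-\ii z\tau_j\nu\cdot t_j}-a_j}{z\tau_j}=\sum_\gamma\nu^\gamma\psi_{\gamma,j},\qquad
\psi_{0,j}=b_j,\quad\psi_{\gamma,j}=\frac{(-\ii)^{|\gamma|}(z\tau_j)^{|\gamma|-1}t_j^\gamma}{\gamma!}\,m_j\quad(\gamma\ne0).
\]
Thus, at $z=\varepsilon$, the function
\[
\Xi(z,\theta)(\omega)=\sum_je^{-\ii\omega\cdot x_j}\sum_\gamma\nu^\gamma\psi_{\gamma,j}
\]
equals $\lambda^{-1}\FF(\mu_\theta-\mu_0)(\omega)$. For $u\in(\CC^d)^n$ define the polynomials
\[
T_\gamma u(x)=\Pi\sum_l\E[v\nu^\gamma e^{\ii\omega\cdot(x-x_l)}]u_l,\qquad
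F_\gamma u(x)=\frac1\varepsilon\,\Pi\sum_l(\E_N-\E)[vh\nu^\gamma\varphi(x)^*\varphi(x_l)]u_l .
\]
Then set
\[
\eta(z,\theta)=Z-\sum_\gamma(T_\gamma+zF_\gamma)\psi_\gamma,\qquad
\Phi_j(z,\theta)=\Big(\eta(z,\theta)(x_j')-\frac{m_j}{|m_j|},\ \big\langle m_j,\DD\eta(z,\theta)(x_j')\big\rangle\Big).
\]
By \eqref{eq:iso}, $\eta(\varepsilon,\theta)$ is the function \eqref{eq:cert} for $\mu_\theta$ and $w=0$. The equation $\Phi(\varepsilon,\theta)=0$ says that it interpolates the directions of $\mu_\theta$, and that its modulus is stationary at the atoms.

At $z=0$ we have $\eta(0,\theta)=Z-S\theta$ and $\Phi(0,\theta)=JZ-\mathbf e-G\theta$. The solution is $\theta^{(0)}=G^{-1}(JZ-\mathbf e)$, and $\eta(0,\theta^{(0)})=\elin$. In general, $\Phi(z,\theta)=0$ is equivalent to
\begin{equation}\label{eq:fixed}
\theta=\theta^{(0)}+G^{-1}\big(\Phi(z,\theta)-\Phi(0,\theta)\big).
\end{equation}
The last bracket is divisible by $z$. Hence \eqref{eq:fixed} has a unique solution in formal power series, $\theta(z)=\sum_k\theta^{(k)}z^k$. We shall estimate its first $\ell$ coefficients. Convergence of the full series is not needed.

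\subsection{Diagrams and their moments}

Let $\cs(x)$ stand for either $\cos(\omega\cdot x+\vartheta)$ or $\sin(\omega\cdot x+\vartheta)$, chosen separately at each occurrence. A \emph{gain} is a function of the sample of the form $g=M^{-2-|\gamma|}v\nu^\gamma h$ or $g=M^{-2-|\gamma|}v\nu^\gamma\chi$. Note that $|g|\le1$. If $\mathsf p$ is a product of at least one gain and any number of factors $\cs$ at fixed points, then
\begin{equation}\label{eq:sum}
\sum_j\big|\E[\mathsf p\,\cs(x_j)]\big|\le1 .
\end{equation}
To see this, condition on $(\vartheta,\chi)$ and write the sines and cosines as exponentials. The conditional expectation becomes an average of terms bounded by $M^{-b-|\gamma|}|\E[v^b\nu^\gamma e^{\ii\omega\cdot(x\pm x_j)}]|$, where $x$ does not depend on $j$. Then apply (A1), after a complex conjugation if the sign is $+$.

\begin{defs}[Diagrams]
Let $\varpi^2=N/(4d+24\ell)$. Diagrams are random functions from $\TT^D$ to Euclidean spaces. They are built from three kinds of \emph{leaves}:
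\begin{itemize}
\item deterministic functions bounded by one;
\item when the signs are random, the \emph{sign leaf}, equal to $s_j$ at $x_j$ and to zero outside $X_0$;
\item the \emph{noise leaves} $\varpi\,\E_N[g\cs(x)\xi]$ and $\varpi\,\E_N[g\cs(x)\varsigma]$.
\end{itemize}
The following operations may be used finitely many times.
\begin{enumerate}
\item[1)] Apply a fixed linear contraction, multiply a diagram by a scalar diagram, or take the inner product of two diagrams.
\item[2)] \emph{Deterministic link:} $W\mapsto\sum_lA(x,x_l)W(x_l)$, where the $A(x,x_l)$ are deterministic linear maps with $\sup_x\sum_l\|A(x,x_l)\|\le1$ and $\max_l\sum_j\|A(x_j,x_l)\|\le1$.
\item[3)] \emph{Random link:} $W\mapsto\varepsilon^{-1}\sum_l(\E_N-\E)[g\cs(x)\cs(x_l)]\,W(x_l)$.
\end{enumerate}
The \emph{size} of a diagram is its number of links and noise leaves. It is \emph{odd} if its total number of sign leaves and noise leaves is odd.
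\end{defs}

\begin{lemma}\label{lem:moment}
Assume $N\ge192\,\varepsilon^{-2}n\ell$. Let $W$ be a diagram of size less than $k$, and let $p\ge2$ be even with $pk\le12\ell$.
\begin{enumerate}
\item[a)] For every $x$, $\ \E|W(x)|^p\le1$.
\item[b)] If the signs are random, $W$ is odd, and the $A_l$ are deterministic contractions, then
\[
\E\Big|\sum_lA_lW(x_l)\Big|^p\le(2e\,npk^2)^{p/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: unfolding.} The function $|W|^p=\langle W,W\rangle^{p/2}$ is a scalar diagram of size at most $12\ell$. Represent it by a tree whose root sits at $x$. Each link is an edge leading to a new vertex $\mathsf u$, which carries a summation index $j_{\mathsf u}$ and sits at $x_{j_{\mathsf u}}$. Each leaf is attached to the vertex at which it is evaluated.

The diagram is then a sum over $\mathbf j=(j_{\mathsf u})$. Each term is the product of the norms $\|A\|$ of the deterministic links, the scalar factors of the random links, the sign leaves, the noise leaves containing $\varsigma$, and a deterministic multilinear form $\mathsf F_{\mathbf j}$ of the Gaussian leaves. The form $\mathsf F_{\mathbf j}$ is a product of constants, linear forms and bilinear forms, all of norm at most one. Which leaves share a bilinear form does not depend on $\mathbf j$. This follows by induction on the construction. For a vector-valued diagram, the induction hypothesis is that each term has one further factor, which is a deterministic vector of norm at most one or a contraction applied to a Gaussian leaf.

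\emph{Step 2: averaging over the noise.} Let $Q$ be the number of random links. We may assume that the number of noise leaves of each of the two types is even, since otherwise the expectation vanishes. Let $2P$ be their total number. Expand each $\E_N$ as a sum over a sample index.

By Wick's formula, the expectation over $\xi$ is a sum over the pairings of the Gaussian leaves in which paired leaves have the same sample index. A pairing and the bilinear forms together arrange these leaves into paths and cycles. A path contributes a factor of modulus at most one. A cycle contributes the trace of a contraction on $F$, which has modulus at most $2d$.

The expectation over $\varsigma$ is one if the corresponding leaves admit a pairing with equal sample indices, and zero otherwise. We write it as the sum over all such pairings, each weighted by the inverse of their number. This weight lies in $(0,1]$ and depends only on which sample indices coincide.

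Build a pairing one pair at a time. The first unpaired leaf has at most $2P$ possible partners, and at most one of them closes a cycle. So the sum of $(2d)^{\#\text{cycles}}$ over all pairings is at most $(2d+2P)^P$. Each pair produces a factor $\varpi^2/N$ and an empirical average of $gg'\cs(\cdot)\cs(\cdot)$. Our choice of $\varpi$ gives
\begin{equation}\label{eq:wick}
(\varpi^2/N)^P(2d+2P)^P\le2^{-P}.
\end{equation}

\emph{Step 3: averaging over the samples.} Fix a pairing. We call the random links and the pairs \emph{items}, so there are $I=Q+P\le12\ell$ items. Associate with an item $\iota$ the function $\phi_\iota=g\cs\cs-\E[g\cs\cs]$ if it is a link, and $\phi_\iota=gg'\cs\cs$ if it is a pair. Group the items according to their sample index. A partition $\mathfrak B$ arises from at most $N^{|\mathfrak B|}$ choices of indices. Apart from $\varepsilon^{-Q}$ and the factors counted in \eqref{eq:wick}, it contributes at most $N^{|\mathfrak B|-I}\Sigma_{\mathfrak B}$, where
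\[
\Sigma_{\mathfrak B}=\sum_{\mathbf j}\ \Big|\E\prod(\text{sign leaves})\Big|\ \prod\|A\|\ \prod_{B\in\mathfrak B}\Big|\E\prod_{\iota\in B}\phi_\iota\Big| .
\]
This vanishes if some random link is alone in its block. For all other partitions, $I-|\mathfrak B|=\sum_B(|B|-1)\ge Q/2$. We claim that
\begin{equation}\label{eq:count}
\Sigma_{\mathfrak B}\le2^Qn^{I-|\mathfrak B|}.
\end{equation}

Bound the expectation of the signs by one. Order the vertices so that parents precede children, and identify each edge with its child endpoint. Let $Q_B$ be the number of random links in a block $B$. If $B$ contains a pair, bound its factor by $2^{Q_B}$ and call all its links \emph{free}. Otherwise let $\mathsf u$ be the last edge of $B$, assign the factor of $B$ to $\mathsf u$, and call the other edges of $B$ free. Both endpoints of those other edges precede $\mathsf u$. So the factor involves no vertex later than $\mathsf u$, and $j_{\mathsf u}$ occurs in it only through one term $\cs(x_{j_{\mathsf u}})$ of one item. Expanding the centerings and using \eqref{eq:sum}, its sum over $j_{\mathsf u}$ is at most $2^{Q_B}$, uniformly in the earlier indices.

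Now sum over the indices from the last vertex to the first. A deterministic link gives at most $1$, the last edge of a block without pairs gives at most $2^{Q_B}$, and a free edge gives $n$. Each block has at most $|B|-1$ free edges. This proves \eqref{eq:count}.

A partition with $I-|\mathfrak B|=m$ is determined by the $m$ items that are not first in their block, and by the first items of their blocks. So there are at most $\binom Im I^m$ such partitions. Since $In\le N$, we obtain
\[
\E|W(x)|^p\le\varepsilon^{-Q}2^{Q-P}\sum_{m\ge Q/2}\binom Im\Big(\frac{In}N\Big)^m\le\Big(\frac{16In}{\varepsilon^2N}\Big)^{Q/2}\le1 .
\]

\emph{Step 4: proof of b).} The $p$-th power now unfolds into $p$ trees. Each has at most $k$ vertices, and its root has its own summation index. The maps $A_l$ are absorbed in $\mathsf F_{\mathbf j}$. All of the above applies, provided that we prove \eqref{eq:count} with the extra factor $(2e\,npk^2)^{p/2}$.

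Fix the pairing. A \emph{connection} is either a pair of noise leaves in different trees, or two vertices in different trees together with the requirement that their indices agree. There are at most $(pk)^2$ possible connections. Consider $\mathbf j$ for which the expectation of the signs is not zero. A tree with an odd number of sign leaves must share an index with another tree. Every other tree has an odd number of noise leaves, so one of them is paired outside it. Thus no tree is isolated, and we can select $p/2$ valid connections that create no cycle on the set of trees. The number of possible selections is at most $\binom{(pk)^2}{p/2}\le(2e\,pk^2)^{p/2}$.

Fix a selection. Identify the vertices that it requires to have equal indices, and regard each selected pair as an edge between the vertices to which its leaves are attached. The result is a forest with $p/2$ components. Choose a root in each component and repeat the proof of \eqref{eq:count}. Deterministic links are summable in both directions, and random links have the same form at both ends. A selected pair is treated as a random link without centering, to which \eqref{eq:sum} applies as well. Only blocks containing a pair that was not selected are bounded trivially. Each block still has at most $|B|-1$ free edges, and each root gives a factor $n$. This yields $n^{p/2}2^Qn^{I-|\mathfrak B|}$ for each selection, as required.
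\end{proof}

\subsection{An approximate solution}

For a measure $\bar\mu=\sum_j\bar c_j\bar a_j\delta_{\bar x_j}$ with $\bar c_j>0$ and $|\bar a_j|=1$, we write $\bar\Gamma$, $\bar J$, $\bar{\mathbf e}$ for the objects $\Gamma$, $J$, $\mathbf e$ built from $(\bar a_j,\bar x_j)$.

\begin{proposition}\label{prop:approx}
Assume \textup{(A1)}, \textup{(A2)} and $\delta\le1-1/M$. Let $\varepsilon$ be small enough and $N\ge192\,\varepsilon^{-2}n\ell$. With probability at least $1-\rho/2$, for every admissible $\lambda$ there is a measure $\bar\mu$ as above such that
\[
|\bar c_j\bar a_j-c_ja_j|+c_jf|\bar x_j-x_j|\le C\lambda\qquad\text{for all }j,
\]
and $\bar\eta=Z-\lambda^{-1}K_*K(\bar\mu-\mu_0)$ satisfies
\[
\|\bar\eta\|_\infty\le C,\qquad\|\bar\eta-\elin\|_\infty\le C\varepsilon,\qquad|\bar J\bar\eta-\bar{\mathbf e}|\le C\varepsilon .
\]
If the signs are random, then also $\max_\Omega|\FF(\bar\mu-\mu_0)|\le C\lambda\sqrt{nL}$.
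\end{proposition}

\begin{proof}
\emph{Step 1: majorants.} We view sequences indexed by $j$ as functions supported on $X_0$. Write $u\prec B$ if $u$ is a finite sum $\sum_m\alpha_m(\lambda)W_m$, where the diagrams $W_m$ do not depend on $\lambda$ and the deterministic scalars $\alpha_m$ satisfy $\sum_m\sup_\lambda|\alpha_m(\lambda)|\le B$. The supremum is over admissible $\lambda$. For formal series in $z$, the relation is understood coefficientwise. It is compatible with sums, products and inner products.

Clearly $\tau\prec1$ and $a\prec1$. Write $\varphi$ in terms of $\cs$, and use (A1), (A2), the symmetry of $G$ and the first inequality in \eqref{eq:range}. We find constants $A,U_0$, depending only on $M$ and $D$, such that $\DD^\alpha Z\prec AM^{|\alpha|}$, $\theta^{(0)}\prec U_0$, and
\[
u\prec B\quad\Longrightarrow\quad\DD^\alpha T_\gamma u,\ \DD^\alpha F_\gamma u\prec AM^{|\alpha|+|\gamma|}B,\qquad G^{-1}u\prec AB .
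\]
Each of these operators adds one link. With random signs, $G^{-1}$ is a deterministic operator conjugated by $(b,t)\mapsto(b,st)$, and this conjugation only adds sign leaves.

Suppose that $\theta\prec U$ for a series $U$ with non-negative coefficients. Then the $\psi_\gamma$ have majorants whose sum, weighted by $M^{|\gamma|}$, is
\[
\Psi(z,U)=U+(1+zU)\frac{e^{DMzU}-1}z .
\]
Hence $\DD^\alpha\eta(z,\theta)\prec M^{|\alpha|}q_0(z,U)$, where $q_0=A(1+(1+z)\Psi)$. Expand the evaluation at $x_j'$ by Taylor's formula, and expand $|m_j|^{-1}=(1+2z\tau_j\langle a_j,b_j\rangle+z^2\tau_j^2|b_j|^2)^{-1/2}$ by the binomial series. This gives
\begin{equation}\label{eq:major}
\Phi(z,\theta)\prec q_1(z,U):=\big(1+DM(1+zU)\big)e^{DMzU}q_0(z,U)+\frac{1+zU}{\sqrt{1-2zU-z^2U^2}} .
\end{equation}
The bound holds separately for each explicit power of $z$. So $\Phi(z,\theta)-\Phi(0,\theta)\prec q_1(z,U)-q_1(0,U)$. By \eqref{eq:fixed} and induction on the order, $\theta(z)\prec U(z)$, where $U(z)$ solves
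\[
U=U_0+A\big(q_1(z,U)-q_1(0,U)\big).
\]
By the analytic implicit function theorem, $U(z)$, $\Psi(z,U(z))$ and $q_0(z,U(z))$ converge on a disc that depends only on $M$ and $D$.

We also need the sizes of these diagrams. A term of $\Phi$, $\eta$ or $\psi_\gamma$ with an explicit factor $z^m$ contains at most $m+1$ factors $\theta$, and at most one of $Z$, $T_\gamma$, $F_\gamma$. The diagrams of $\theta^{(0)}$ have size at most $2$, and only terms with $m\ge1$ occur in the bracket of \eqref{eq:fixed}. For such $m$ we have $2+4(k-m)+2(m+1)\le4k+2$. By induction, the diagrams of $\theta^{(k)}$ have size at most $4k+2$. Consequently those in the $k$-th coefficients of $\eta(z,\theta(z))$ and $\psi_\gamma(z,\theta(z))$ have size less than $4(k+1)$.

\emph{Step 2: the first $\ell$ coefficients.} For $0\le k<\ell$ choose an even $p$ with $\ell\le p(k+1)\le3\ell$. Suppose that $u\prec B$ with diagrams of size less than $4(k+1)$. Lemma~\ref{lem:moment}\,a) and the inequalities of Minkowski and Markov give
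\[
\mathbb P\Big(\sup_\lambda|u(x)|>e^{k+1}B\Big)\le e^{-p(k+1)}\le e^{-\ell}.
\]
Apply this at the points of $X_0\cup\mathcal G$ to $Z$, to $\theta^{(k)}$, and to the $k$-th coefficient $\eta^{(k)}$ of $\eta(z,\theta(z))$, which is a polynomial.

Suppose next that the signs are random. Replacing $(s,\xi,\varsigma)$ by its negative changes the signs of $a$ and $Z$. By uniqueness of the formal solution, $(b(z),t(z))$ becomes $(-b(z),t(z))$, so each $\psi_\gamma$ changes sign. Taking odd parts, we may keep only the odd diagrams in its expansion. Lemma~\ref{lem:moment}\,b) then applies to the $k$-th coefficient $\Xi^{(k)}(\omega)$ of $\Xi(z,\theta(z))(\omega)$. For each $\omega\in\Omega$, except with probability $e^{-\ell}$, the quantity $\sup_\lambda|\Xi^{(k)}(\omega)|$ is at most $C(k+1)e^{k+1}\sqrt{n\ell}$ times the $k$-th coefficient of $\Psi(z,U(z))$.

We have used at most $C\ell f^D$ events. Choose $C_0$ so that $C\ell f^De^{-\ell}\le\rho/2$, $n^{3/2}e^{-\ell}\le1$ and $\ell\ge2$. Fix a small $z_1=z_1(M,D)>0$. With probability at least $1-\rho/2$ we have, for all admissible $\lambda$, $\|Z\|_\infty\le C$ and
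\begin{equation}\label{eq:coeffs}
\sum_{k<\ell}\max_j|\theta_j^{(k)}|\,z_1^k\le eU(ez_1)\le\frac1{4z_1},\qquad\sum_{k<\ell}\|\eta^{(k)}\|_\infty z_1^k\le C .
\end{equation}
With random signs we also have $\sum_{k<\ell}\max_\Omega|\Xi^{(k)}|\,z_1^k\le C\sqrt{nL}$.

\emph{Step 3: truncation.} Work on this event and let $\bar\theta(z)=\sum_{k<\ell}\theta^{(k)}z^k$. Repeat the computation leading to \eqref{eq:major} for $\bar\theta(z)$, with supremum norms in place of $\prec$. We have $\|\DD^\alpha Z\|_\infty\le C$ by Bernstein's inequality, and the bound for $T_\gamma$ is unchanged. For $F_\gamma$ we use the trivial estimate $\|\DD^\alpha F_\gamma u\|_\infty\le(Cn/\varepsilon)\max_l|u_l|$. By the first part of \eqref{eq:coeffs}, the majorants converge at $z_1$. Hence the $k$-th coefficients of the three series
\[
\Phi(z,\bar\theta(z)),\qquad\eta(z,\bar\theta(z)),\qquad\Xi(z,\bar\theta(z))
\]
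have supremum norms whose sum over all $k$, weighted by $z_1^k$, is at most $Cn/\varepsilon$. Their coefficients of order $k<\ell$ are $0$, $\eta^{(k)}$ and $\Xi^{(k)}$ respectively. At $z=\varepsilon\le z_1/e$, the remaining terms contribute at most
\[
\frac{Cn}\varepsilon\Big(\frac\varepsilon{z_1}\Big)^\ell\le Cn\varepsilon e^{-\ell}\le\frac{C\varepsilon}{\sqrt n}.
\]
Take $\bar\mu=\mu_{\bar\theta(\varepsilon)}$. Since $|m_j|\ge3/4$, the bound on $\Phi$ gives $|\bar J\bar\eta-\bar{\mathbf e}|\le C\varepsilon$. The other claims follow from the estimates of Step 2 and from $\eta^{(0)}=\elin$.
\end{proof}

\subsection{From the approximate solution to the minimizer}

We identify a function $\phi:\Omega\to\CC^d$ with the element $(He^{-\ii\vartheta_i}\phi(\omega_i))_i$ of $Y$. Then $K\mu=\FF\mu$, the operator $\bar\Gamma$ takes values in $Y$, and $\bar\Gamma^*=\bar JK_*$.

\begin{lemma}\label{lem:inj}
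Assume \textup{(A1)}, \textup{(A2)}, $\delta\le1-1/M$ and $N\ge CnL$. There is $r_2=r_2(M,D)>0$ such that the following holds with probability at least $1-\rho/2$. Whenever $f|\bar x_j-x_j|$, $f|\tilde x_j-x_j|$ and $|\bar a_j-a_j|$ are at most $r_2$ for all $j$, we have $\bar\Gamma^*\bar\Gamma\ge(4M)^{-1}\mathrm{Id}$ and, for all $u_j\in V$ and $\bar c_j>0$,
\begin{equation}\label{eq:secant}
\sum_j\Big(|u_j-\bar c_j\bar a_j|^2+\bar c_j^{\,2}f^2|\tilde x_j-\bar x_j|^2\Big)\le4M\,\Big\|K\Big(\sum_ju_j\delta_{\tilde x_j}-\bar\mu\Big)\Big\|_Y^2 .
\end{equation}
\end{lemma}

\begin{proof}
Consider the Gram matrix, with weight $vh$, of the $2n(D+1)$ scalar functions $\nu^\gamma\cs(x_j)$ with $|\gamma|\le1$. Its mean has norm at most $C$, by (A1) and Schur's test. Its empirical version is an average of $N$ independent positive semidefinite matrices of norm at most $Cn$. By the matrix Bernstein inequality \cite[Theorem~1.4]{T}, the two differ by more than $1/(8M)$ with probability at most $4n(D+1)e^{-cN/n}\le\rho/2$. Moreover,
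\[
\varphi(x_j)u=\cos(\omega\cdot x_j+\vartheta)Hu-\sin(\omega\cdot x_j+\vartheta)H(\ii u),\qquad\|H\|^2\le2 .
\]
We apply the scalar estimate to each coordinate of $F$ and use \eqref{eq:iso}. This gives
\[
\|\Gamma\theta\|_Y^2\ge\frac{|\theta|^2}{2M},\qquad\Big\|\sum_je^{-\ii\omega\cdot x_j}u_j\Big\|_Y\le C|u|\quad\text{for all }u\in(\CC^d)^n .
\]
Let $y_j=x_j+k_j/f$ with $|k_j|\le r_2$. Expand $e^{-\ii\nu\cdot k_j}$ in powers $\nu^\gamma$, which act as contractions on $Y$. We obtain $\|\sum_j(e^{-\ii\omega\cdot y_j}-e^{-\ii\omega\cdot x_j})u_j\|_Y\le Cr_2|u|$. So, for any such points $y_j$, the operator
\[
\theta\mapsto\sum_j\big(e^{-\ii\omega\cdot\tilde x_j}b_j-\ii e^{-\ii\omega\cdot y_j}(\nu\cdot t_j)\bar a_j\big)
\]
is within $Cr_2$ of $\Gamma$. The operator $\bar\Gamma$ has this form. The vector $K(\sum_ju_j\delta_{\tilde x_j}-\bar\mu)$ is an average of such operators, with $y_j$ running along the segment from $\bar x_j$ to $\tilde x_j$, applied to $b_j=u_j-\bar c_j\bar a_j$ and $t_j=\bar c_jf(\tilde x_j-\bar x_j)$. Both claims follow for small $r_2$.
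\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $r=\min\{r_2,1/2\}$ and $c=\varepsilon$, with $\varepsilon$ small. Choose $C_1$ so that Proposition~\ref{prop:approx} and Lemma~\ref{lem:inj} apply, and work on the intersection of their events. Define
\[
w'=\lambda\bar\Gamma(\bar\Gamma^*\bar\Gamma)^{-1}(\bar{\mathbf e}-\bar J\bar\eta),\qquad\eta'=\bar\eta+\lambda^{-1}K_*w' .
\]
Then $\|w'\|_Y\le C\varepsilon\lambda$ and $\bar J\eta'=\bar{\mathbf e}$. Since $\|K_*p\|_\infty\le C\|p\|_Y$, we also have $\|\eta'\|_\infty\le C$ and $\|\eta'-\elin\|_\infty\le C\varepsilon$.

Let $\tilde\mu$ be a minimizer with certificate $\tilde\eta$, and put $\mathcal E=\|K(\tilde\mu-\bar\mu)\|_Y$. By \eqref{eq:cert},
\begin{equation}\label{eq:diff}
\lambda(\eta'-\tilde\eta)=K_*\big(w'-w+K(\tilde\mu-\bar\mu)\big).
\end{equation}
Test this identity against $\tilde\mu-\bar\mu$. Since $\langle\tilde\eta,\tilde\mu\rangle=\|\tilde\mu\|_{TV}$ and $\langle\tilde\eta,\bar\mu\rangle\le\sum_j\bar c_j=\langle\eta',\bar\mu\rangle$, we get
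\begin{equation}\label{eq:key}
\mathcal E^2\le C\varepsilon\lambda\,\mathcal E+\lambda\int(|\eta'|-1)\,d|\tilde\mu| .
\end{equation}

\emph{Proof of a).} Apply Lemma~\ref{lem:shape} with $\eta^\circ=\elin$. The function $|\eta'|^2$ is concave on $B_j$, where it has the critical point $\bar x_j$ with value one. Outside the balls it is below one. So $|\eta'|\le1$, and \eqref{eq:key} gives $\mathcal E\le C\varepsilon\lambda$. By \eqref{eq:diff}, $\|\tilde\eta-\elin\|_\infty\le C\varepsilon$.

The same lemma now shows that $\{|\tilde\eta|=1\}$ has at most one point $\tilde x_j$ in each $B_j$, and no point elsewhere. The non-degeneracy of $\elin$ forces $f|\tilde x_j-x_j|\le C\sqrt\varepsilon$. Therefore $\tilde\mu=\sum_ju_j\delta_{\tilde x_j}$, where we set $u_j=0$ and $\tilde x_j=\bar x_j$ if $B_j$ contains no such point. The left side of \eqref{eq:secant} is at most $C\varepsilon^2\lambda^2$. Together with Proposition~\ref{prop:approx}, this proves \eqref{eq:ESRR} with $C_2$ independent of $\varepsilon$. We take $\varepsilon\le r/C_2$, so that $u_j\ne0$. By the Cauchy--Schwarz inequality, $|\FF(\tilde\mu-\bar\mu)|\le C\lambda\sqrt n$ on $\Omega$, which gives the bound for random signs. Any other minimizer is supported on the same points $\tilde x_j$ and has the same image under $K$. It equals $\tilde\mu$ by \eqref{eq:secant}, applied with $\tilde\mu$ in place of $\bar\mu$.

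\emph{Proof of b).} Suppose that $\tilde\mu$ has the stated form. Since $\bar J\eta'=\bar{\mathbf e}$, Taylor's formula and Bernstein's inequality give
\[
|\eta'(\tilde x_j)|-1\le\tfrac12\big(|\eta'(\tilde x_j)|^2-1\big)\le Cf^2|\tilde x_j-\bar x_j|^2 .
\]
Also $\lambda|u_j|\le C\varepsilon\bar c_j^{\,2}$. By \eqref{eq:secant}, the last term of \eqref{eq:key} is then at most $C\varepsilon\mathcal E^2$. So again $\mathcal E\le C\varepsilon\lambda$ and $\|\tilde\eta-\elin\|_\infty\le C\varepsilon$. For small $\varepsilon$ this contradicts $\|\tilde\eta\|_\infty\le1$.
\end{proof}

\section{Demixing spikes and kernels}

We turn to the first model of \cite{CDG2}. Let $V=\RR$ and $\varphi_i(x)=\sqrt2\cos(\omega_i\cdot x+\vartheta_i)$. The data are
\[
y_i=\int\varphi_i\,d\mu_0+\zeta_i^0+\sigma\xi_i,\qquad i=1,\dots,N .
\]
The outlier vector $\zeta^0$ has support $\mathcal I=\{i:\chi_i=1\}$ and signs $\varsigma_i$ on $\mathcal I$. Thus each measurement is corrupted independently with probability $\delta$. The moduli $|\zeta_i^0|$ may depend on all the other variables. With $v_i=v(\omega_i)$, we solve
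\begin{equation}\label{eq:demix}
\min_{(\mu,\zeta)\in M(\TT^D;\RR)\times\RR^N}\ \frac1{2N}\sum_{i=1}^Nv_i\Big|\int\varphi_i\,d\mu+\zeta_i-y_i\Big|^2+\lambda\Big(\|\mu\|_{TV}+\frac\beta N\sum_{i=1}^Nv_i|\zeta_i|\Big).
\end{equation}
The extreme points of the unit ball of this regularizer are signed Dirac masses and multiples of coordinate vectors. So ESRR requires both the right number of atoms and the right set of outliers.

\begin{theorem}\label{thm:demix}
Let $\delta\in[0,1)$. There are $C,c>0$, depending only on $D$ and $\delta$, with the following property. Use one of \textup{(S1)--(S3)} and let $X_0$ be separated. Set $L'=\log(Nf/\rho)$ and $\beta=c\sqrt{N/L'}$. Suppose that either
\begin{enumerate}
\item[a)] the signs of $\mu_0$ are random and $N\ge CnL'^2$, or
\item[b)] the signs of $\mu_0$ are deterministic and $N\ge Cn^2L'$.
\end{enumerate}
With probability at least $1-\rho$, for every $\lambda>0$ such that
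\[
\frac{C\sigma L'}{\sqrt N}\le\lambda\le c\min_jc_j,\qquad2\lambda\beta\le|\zeta_i^0|\quad\text{for all }i\in\mathcal I,
\]
problem \eqref{eq:demix} has a unique solution $(\tilde\mu,\tilde\zeta)$. The measure $\tilde\mu$ has exactly $n$ atoms and satisfies \eqref{eq:ESRR} with constant $C$. The vector $\tilde\zeta$ has the same support and signs as $\zeta^0$, and $\max_i|\tilde\zeta_i-\zeta_i^0|\le\frac32\lambda\beta$.
\end{theorem}

\begin{proof}
Take $M$ from Proposition~\ref{prop:schemes}, increased so that $\delta\le1-1/M$. Consider \eqref{eq:P} with $w=0$ and with the parameter $\lambda'=\lambda/(1-\delta)$. Choose first $c$ small and then $C$ large. Then \eqref{eq:range} holds for $\lambda'$. By \eqref{eq:noise}, with probability at least $1-\rho/3$ both $\|\varrho\|_\infty$ and $\|Z\|_\infty$ are at most $1/M$. In that case a minimizer $\tilde\mu$ exists, and $\elin$ is $M$-non-degenerate. We apply Theorem~\ref{thm:main}\,a) with failure probability $\rho/3$.

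For every $i$, corrupted or not, set $r_i=\sigma\xi_i-\int\varphi_i\,d(\tilde\mu-\mu_0)$. With probability at least $1-\rho/3$ we have $\max_i|\xi_i|\le\sqrt{2\log(6N/\rho)}$. The integral is bounded by $\sqrt2\max_\Omega|\FF(\tilde\mu-\mu_0)|$. This is $O(\lambda\sqrt{nL'})$ in case a), by Theorem~\ref{thm:main}, and $O(\lambda n)$ in case b), by \eqref{eq:ESRR}. For $C$ large, our hypotheses therefore give $\max_i|r_i|\le\lambda\beta/2$.

Define $\tilde\zeta_i=\zeta_i^0+r_i-\lambda\beta\varsigma_i$ for $i\in\mathcal I$, and $\tilde\zeta_i=0$ otherwise. This vector has the asserted support, signs and error. The scaled residual $p_i=\lambda^{-1}(y_i-\int\varphi_i\,d\tilde\mu-\tilde\zeta_i)$ satisfies
\[
p_i=\beta\operatorname{sign}\tilde\zeta_i\quad(i\in\mathcal I),\qquad|p_i|=|r_i|/\lambda\le\beta/2\quad(i\notin\mathcal I).
\]
Moreover $\E_N[vp\varphi]=\varrho+\E_N[vhr\varphi]/\lambda'$, which is the certificate \eqref{eq:cert} of $\tilde\mu$. These are the optimality conditions of \eqref{eq:demix}.

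Any other solution $(\mu,\zeta)$ has the same residual $p$. Since $|p_i|<\beta$ outside $\mathcal I$, the vector $\zeta$ vanishes there. So $\mu$ has the same uncorrupted measurements as $\tilde\mu$, and the same certificate is a subgradient of $\|\cdot\|_{TV}$ at $\mu$. Hence $\mu$ solves \eqref{eq:P}. It follows that $\mu=\tilde\mu$, and then that $\zeta=\tilde\zeta$.
\end{proof}

\begin{rem}
At the smallest admissible $\lambda$, the outliers only have to exceed a multiple of $\sigma\sqrt{L'}$. When $f/\rho$ is polynomial in $N$, this is the order of the largest entry of the dense noise. Compared with \cite{FTWZ}, the theorem allows dense noise and $\delta N$ outliers in place of $N/\log^2N$. The measurement models differ, since ours has real kernels, as in \cite{CDG2}, and independent frequencies. We do not claim that the logarithms in Theorem~\ref{thm:demix} are optimal.
\end{rem}

\section{Group BLASSO}

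For the second model, let $V=\RR^d$ or $\CC^d$. We observe $y_i=\FF\mu_0(\omega_i)+\sigma\xi_i+w_i\in\CC^d$ and solve
\begin{equation}\label{eq:group}
\min_{\mu\in M(\TT^D;V)}\ \frac1{2N}\sum_{i=1}^Nv(\omega_i)\,|\FF\mu(\omega_i)-y_i|^2+\lambda\|\mu\|_{TV}.
\end{equation}
Multiplying the $i$-th measurement by $e^{-\ii\vartheta_i}$ changes neither the objective nor the law of the noise. So this is \eqref{eq:P} with complex measurements and $\delta=\beta=0$.

\begin{theorem}\label{thm:group}
There are $C,c>0$, depending only on $D$, with the following property. Use one of \textup{(S1)--(S3)}, let $X_0$ be separated, and let $N\ge Cn\log(f/\rho)$. With probability at least $1-\rho$, for all $\lambda>0$ and $w$ such that
\[
C\sigma\sqrt{\frac{d+\log(f/\rho)}N}\le\lambda\le c\min_jc_j,\qquad\|w\|_Y\le c\lambda,
\]
problem \eqref{eq:group} has a unique solution. It has exactly $n$ atoms, $\tilde\mu=\sum_ju_j\delta_{\tilde x_j}$, and
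\[
|u_j-c_ja_j|\le C\lambda,\qquad|\tilde x_j-x_j|\le\frac{C\lambda}{c_jf}\qquad\text{for }j=1,\dots,n .
\]
\end{theorem}

\begin{proof}
Take $M$ from Proposition~\ref{prop:schemes}. By \eqref{eq:noise}, with probability at least $1-\rho/2$ we have $\|Z\|_\infty\le1/M$ for all these $\lambda$. Then $\elin$ is $M$-non-degenerate. A minimizer exists because $\varrho=0$. It remains to apply Theorem~\ref{thm:main}\,a) with failure probability $\rho/2$.
\end{proof}

\begin{rem}
The order of the amplitude bound, familiar from the discrete group Lasso \cite{LPGT}, cannot be improved by any estimator. Consider a single atom of modulus $c_1$. There are at least $e^{c(d+\log f)}$ pairs $(a,x)$ at mutual distance $|a-a'|+f|x-x'|\ge1$. The Kullback--Leibler divergence between any two of the corresponding data distributions is at most $2Nc_1^2/\sigma^2$. By Fano's inequality, an error of at most $c_1/4$ in the sense of \eqref{eq:ESRR}, with probability $3/4$, requires $c_1\ge c\,\sigma\sqrt{(d+\log f)/N}$. At the other extreme, for $\sigma=0$ the theorem gives the range \eqref{eq:low} with $\alpha=c$ and $\lambda_0=c\min_jc_j$, independently of $n$, $d$, $f$ and $N$.
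\end{rem}

Theorem~\ref{thm:main} does not require $Z$ to be small. Its two parts together locate the transition exactly.

\begin{theorem}\label{thm:sharp}
Fix $D$, $t>0$ and one of \textup{(S1)--(S3)}. Consider a sequence of problems \eqref{eq:group} with $w=0$, $\sigma>0$, separated supports and $f\to\infty$. Let $\lambda=t\lambda_*$, where
\[
\lambda_*=\sigma\sqrt{\frac{2D\,\E[v^2]\log f}N}.
\]
Suppose that $d+\log n=o(\log f)$, $\ N/(n\log f)\to\infty$ and $\min_jc_j/\lambda_*\to\infty$.
\begin{enumerate}
\item[a)] If $t>1$, then with probability tending to one the solution is unique, has exactly $n$ atoms, and satisfies \eqref{eq:ESRR} with a constant depending only on $D$ and $t$.
\item[b)] If $t<1$, there is $r=r(D,t)>0$ such that, with probability tending to one, no solution has the form $\sum_{j=1}^nu_j\delta_{\tilde x_j}$ with $|u_j-c_ja_j|+c_jf|\tilde x_j-x_j|\le rc_j$ for all $j$.
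\end{enumerate}
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:main} with $\rho=1/f$ and $M=M(D,t)$ large. Its hypotheses eventually hold, so it suffices to study $\elin$. All estimates below hold with probability tending to one.

Given the frequencies and a unit vector $a\in V$, the field $\langle a,Z(x)\rangle$ is centered Gaussian with covariance
\[
\frac{\E_N[v^2\cos(\omega\cdot(x-x'))]}{2Dt^2\,\E[v^2]\log f}.
\]
In particular its variance is $(1+o(1))/(2Dt^2\log f)$. Take a net of mesh $1/(f\log f)$ in $\TT^D$, which has $f^{D+o(1)}$ points. Take also a net of arbitrarily small fixed mesh in the unit sphere of $V$, which has $f^{o(1)}$ points. Gaussian tail bounds and Bernstein's inequality give $\|Z\|_\infty\le1/t+o(1)$.

Let $\mathcal U=\{x:f\operatorname{dist}(x,X_0)\le n\log f\}$. This set has a net of the same mesh with only $f^{o(1)}$ points. The same argument therefore gives $\sup_{\mathcal U}|\DD^\gamma Z|=o(1)$ for $|\gamma|\le2$. By \eqref{eq:linV} and Bernstein's inequality,
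\[
\DD^\gamma\elin=\DD^\gamma\eta_V+\DD^\gamma Z+o(1)\qquad\text{uniformly on }\TT^D,\ \text{for }|\gamma|\le2 .
\]
Outside $\mathcal U$, \eqref{eq:decay} and (A2) give $|\eta_V|\le Cn/(n\log f)=o(1)$.

Let $t>1$. On $\mathcal U$, the scaled derivatives of $\elin-\eta_V$ up to order two are $o(1)$, and $J\elin=\mathbf e$. So $\elin$ inherits the concavity of $|\eta_V|^2$ on the balls $B_j$ and the margin of $\eta_V$ on the rest of $\mathcal U$. Outside $\mathcal U$ we have $|\elin|\le1/t+o(1)$. Hence $\elin$ is $M$-non-degenerate, and Theorem~\ref{thm:main}\,a) applies.

Let $t<1$. Choose $f^{D-o(1)}$ points outside $\mathcal U$ at mutual distance at least $(\log f)/f$. For any two of them, $\E[v^2\cos(\omega\cdot(x-x'))]=o(1)$ by \eqref{eq:decay}. By Hoeffding's inequality and a union bound, all the corresponding empirical averages are within $C\sqrt{(\log f)/N}=o(1)$ of their means. So the values of $\langle a,Z\rangle$ at these points have correlations that tend to zero uniformly. By the Sudakov--Fernique comparison with independent variables, their expected maximum is at least $1/t-o(1)$. By Gaussian concentration, the maximum is within $o(1)$ of its expectation. Thus $\|\elin\|_\infty\ge1/t-o(1)\ge1+1/M$, and Theorem~\ref{thm:main}\,b) applies.
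\end{proof}

\end{document}
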